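# Clustering Unaligned Shapes from Few Surface Points: A Sharp Threshold Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection methods for shape clustering align the shapes and fit a Spherical Harmonics expansion to each of them. Their theory requires more surface points per shape than there are coefficients. We determine how many points are really needed. Each of $D$ shapes is an unknown rotation of one of several unknown templates, and is measured at $N$ independent uniform directions with Gaussian noise of known variance. We assume that the templates are bounded by a fixed multiple of the noise level, and that $N$, the degree of the expansion and the inverse class probabilities are at most a small power of $D$. The threshold for recovering the number of classes and every label is then $N=(\log D)/\mathcal I$, where $\mathcal I$ is the Bhattacharyya exponent of the closest two templates under their best alignment. A polynomial time algorithm attains this threshold, using a linkage that is learned from the whole collection of shapes. The same method learns separated mixtures of linear regressions, with isotropic designs of bounded fourth moment, from polynomially many batches of logarithmic size. The earlier polynomial time guarantees known to us need batches whose size is a power of the number of classes.

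## Introduction

A star-shaped surface, such as the boundary of many cells, is described by its radius as a function of direction. Expanding this function in $K$ spherical harmonics turns a collection of shapes into a collection of linear models. Following the Bayesian curve clustering of [2], Mirshahi, Partovi-Nia and Asgharian [1] merge such models according to a criterion called CLUSBIC, which is closely related to Ward's linkage [3]. They study its consistency for a fixed set of aligned shapes, when every design matrix has full column rank and the number of points on every shape tends to infinity.

These conditions make each shape identifiable on its own. Clustering asks for less, since only the label of a shape is wanted and the other shapes can supply its template. Sparsely sampled curves have long been clustered in this spirit [4]. The question is how few points suffice when the templates, their number and the orientations are all unknown, and whether the limit can be reached by an efficient algorithm.

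For aligned shapes this is a mixture of $k$ linear regressions observed in batches. Kong et al. [5] cluster such data in polynomial time when enough batches contain about $\sqrt k$ observations, and [6] obtains a similar size for much more general designs. Sum-of-squares methods reduce the size to about $k^{1/j}$ at a cost that is exponential in $j$ [7, 8]. They therefore reach logarithmic batches only in quasi-polynomial time. For single observations and Gaussian designs, [9] estimates the parameters in quasi-polynomial time when the noise is small, and [10] gives efficient density estimates. Work on unknown rotations [11, 12, 13] concerns the recovery of generic or randomly perturbed templates from invariants. Sharp thresholds for the labels are known in Gaussian mixtures, where every coordinate of every item is observed [14, 15].

We show that exact recovery has the threshold $N\mathcal I=\log D$, and that it is attained in polynomial time. This is the threshold that would apply if the templates were known. The result holds for aligned and for unaligned shapes, and needs no genericity or asymmetry of the templates. It assumes independent uniform sampling, Gaussian noise, a bounded ratio of signal to noise, and a number of shapes that exceeds a large fixed power of the other parameters. When $\mathcal I$ is bounded below, a shape with polynomially many coefficients is thus classified from $O(\log D)$ points. To our knowledge, neither this threshold nor polynomial time learning from logarithmic batches was known.

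The main tool is due to Liu and Li [16], and was generalized in [10]. They store high order tensors implicitly through a sequence of projections, test differences of pairs of samples, and recurse to reduce the radius of the mixture. Their tensor estimators are built from the moments of a known noise law. Here the noise depends on the unknown shape, so we multiply independent blocks of observations instead, as in [5, 7]. Two further steps are needed. A maximum over subsets of blocks gives exponentially small errors from a covariance bound alone. A dimension count lets the hidden vectors range over a continuum of rotations. We also use median-of-means comparisons of the kind found in [17].

Section 1 describes the model. Section 2 explains why CLUSBIC fails with few points, constructs the learned linkage and states the threshold. Section 3 applies the method to mixed linear regression, and Section 4 concludes. The theorems are proved in Appendices A and B, and the lemmas in Appendix C.

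## 1 Shape Modelling

Let $\mathbf x(u)\in\mathbb R^K$ list the $K=(L+1)^2$ real spherical harmonics of degree at most $L$, where $L\ge1$. We scale them so that $\mathrm E\,\mathbf x(u)\mathbf x(u)^{\mathrm T}=\mathrm{Id}$ for $u$ uniform on the sphere. A vector $\beta$ defines the radial function $F_\beta(u)=\langle \mathbf x(u),\beta\rangle$, and $\mathrm E F_\beta^2=|\beta|^2$. A rotation $g$ acts orthogonally on the coefficients, with $F_{g\beta}(u)=F_\beta(g^{-1}u)$.

Let $G$ be the trivial group (aligned shapes) or $\mathrm{SO}(3)$ (unaligned shapes). There are $k\ge2$ templates $\beta_1,\dots,\beta_k$. The labels $d_1,\dots,d_D$ are independent, with $\Pr(d_i=p)=w_p\ge w$. We observe the pairs $(u_{ij},y_{ij})$, where

$$y_{ij}=F_{g_i\beta_{d_i}}(u_{ij})+\varepsilon_{ij},\qquad 1\le i\le D,\quad 1\le j\le N. \tag{1}$$

The directions $u_{ij}$ are uniform and the errors are $\mathcal N(0,\sigma^2)$. They are mutually independent, and independent of the labels and orientations. The orientations $g_i\in G$ are unknown and otherwise arbitrary.

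Define

$$\mathcal I=\min_{p\ne q}\ \min_{g\in G}\ -\log \mathrm E\exp\Big\{-\frac{(F_{\beta_p}(u)-F_{g\beta_q}(u))^2}{8\sigma^2}\Big\},\qquad \Delta=\min_{p\ne q}\ \min_{g\in G}|\beta_p-g\beta_q|. \tag{2}$$

Jensen's inequality gives

$$\mathcal I\le \Delta^2/(8\sigma^2). \tag{3}$$

An estimator achieves *exact recovery* if it returns $k$ and the partition of the shapes defined by $\mathbf d=(d_1,\dots,d_D)$. Running times count real arithmetic operations. Symmetric eigendecomposition and the sampling of a uniform rotation are treated as polynomial time primitives.

## 2 Shape Clustering

### 2.1 Linear Models

For aligned shapes and known variance, CLUSBIC equals, up to an additive constant,

$$\sigma^{-2}\sum_{\text{clusters}}\mathrm{RSS}+K\,\mathcal C(\mathbf d)\log(ND).$$

Here RSS is the residual sum of squares of the pooled fit, and $\mathcal C(\mathbf d)$ is the number of clusters. With few points, the resulting linkage carries no information at the first merge.

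**Proposition 1.** *Let $G$ be trivial and $2N\le K$. Almost surely, all merges of two single shapes change CLUSBIC by the same amount. If ties are broken independently of the sample, the first merge joins two different classes with probability $1-\sum_p w_p^2$, whatever $D$ and $\sigma$ are.*

*Proof.* The determinant of the $K$ harmonics evaluated at $K$ points is a nonzero analytic function of the points. Hence every design with at most $K$ rows has full row rank almost surely. All single shapes and all pairs then have zero residual. ∎

A merge is never undone, so the dendrogram cannot repair this error. We replace the fixed linkage by one that is learned from other shapes.

### 2.2 A Learned Linkage

It is convenient to work with independent, identically distributed *units*. A unit has a hidden vector $\theta\in\mathbb R^K$ and $N$ observations, which are independent given $\theta$. The law $\nu$ of $\theta$ has compact support $\mathcal S$. Fix an accuracy $\rho>0$ and an integer $Q\ge8$, and put $\eta=2^{-12}$. We assume the following.

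**(A1)** For every $b\in\mathbb R^K$ there is a statistic $z^b$ of one observation, computable in time polynomial in $K$, such that
$$\mathrm E(z^b\mid\theta)=\theta,\qquad \mathrm{Cov}(z^b\mid\theta)\preceq(H|\theta-b|^2+\tau^2)\,\mathrm{Id}.$$

**(A2)** $K\le Q$, and $|\theta|\le 2^Q\rho$ on $\mathcal S$.

**(A3)** Every closed ball of radius $\eta\rho$ centred in $\mathcal S$ has $\nu$-measure at least $1/Q$.

**(A4)** For every $j\ge1$, the tensors $(\theta-\theta')^{\otimes j}$ with $\theta,\theta'\in\mathcal S$ span a space of dimension at most $2^jQ$.

The algorithm knows $H,\tau,\rho$ and $Q$. Its parameters are

$$a=\tfrac1{168},\qquad t=\lceil16\log_2Q\rceil,\qquad m=2^tQ,\qquad n=\lceil Q^6(2^{12}a^{-4})^{2t}\rceil,\qquad n_0=2tn+Q^3+Q^8,$$

together with the least odd integer $T\ge\log_2(2Q^6n_0)$. The observations of each unit are cut into $T+2t+1$ blocks of size $s=\lceil\eta^{-2}(1+H+\tau^2/\rho^2)\rceil$. The average $Z^b$ of $z^b$ over a block has conditional mean $\theta$. For every $r\ge\rho$ it satisfies

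$$\mathrm{Cov}(Z^b\mid\theta)\preceq\eta^2\max(|\theta-b|,r)^2\,\mathrm{Id}. \tag{4}$$

The algorithm starts from the list $\mathcal L=\{0\}$ and runs $Q$ rounds, at the scales $r=2^Q\rho,2^{Q-1}\rho,\dots,2\rho$. Each round takes $n_0$ new units and has five steps.

1. **Anchoring.** For distinct $b,b'\in\mathcal L$, let $e_{bb'}$ be the unit vector from $b$ to $b'$. For a given unit, let $M(b,b')$ be the median of $\langle Z^b-b,e_{bb'}\rangle$ over its first $T$ blocks. Its *anchor* is a point $b\in\mathcal L$ minimizing $\max_{b'\ne b}|M(b,b')|$, or the only point of $\mathcal L$ if there is just one. The averages $Z_1,\dots,Z_{2t+1}$ of its remaining blocks are computed with $z^b$ at this anchor.

2. **Records.** Two units are *near* if their anchors are within $11r$. Their *record* is $W_j=(Z_j-Z_j')/(21r)$, $1\le j\le2t$, if they are near, and is zero otherwise.

3. **Training.** Form $t$ samples, each of $n$ records, from disjoint pairs of units. Put $P_0=1$. For $j=1,\dots,t$, compute from each record of the $j$th sample
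$$V=(P_{j-1}\otimes\mathrm{Id})(W_1\otimes\dots\otimes W_j),\qquad V'=(P_{j-1}\otimes\mathrm{Id})(W_{t+1}\otimes\dots\otimes W_{t+j}).$$
Let $\widehat M_j$ be the sample mean of $(VV'^{\mathrm T}+V'V^{\mathrm T})/2$. The rows of $U_j$ are orthonormal eigenvectors for its $m$ largest eigenvalues, or for all of them if there are fewer. Put $P_j=U_j(P_{j-1}\otimes\mathrm{Id})$, and finally $P=P_t$.

4. **Linking.** Divide the remaining units into $Q^3$ *references* and a *pool* of size $Q^8$. For $J\subset\{1,\dots,2t\}$ write $W_J=\bigotimes_{j\in J}W_j$, in increasing order of $j$. A reference and a pool unit are *linked* if they are near and their record satisfies
$$\Lambda:=\max_{|J|=t}|PW_J|^{1/t}\le a/4. \tag{5}$$

5. **Merging.** For each reference, average $Z_{2t+1}$ over the pool units linked to it, with the value $0$ if there are none. These $Q^3$ averages form the new list.

The map $P$ is never written out. It is applied to a product tensor through the recursion $v_j=U_j(v_{j-1}\otimes W_j)$.

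The idea behind (5) is as follows. A product of $t$ independent noise vectors has an exponentially small second moment in every direction, but there are $K^t$ directions. The map $P$ keeps only $m$ of them, and is trained to preserve the products of true differences.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A4) and*
$$N\ge C(1+H+\tau^2/\rho^2)\log Q.$$
*Then the algorithm uses at most $Q^C$ units and $Q^CN$ operations. With probability at least $1-1/Q$, it returns a list of at most $Q^3$ points whose Hausdorff distance from $\mathcal S$ is at most $\rho$.*

*Proof.* See Appendix A. ∎

### 2.3 Consistency at the Sharp Threshold

The estimator first rotates the sampling directions of each shape by an independent uniform element of $G$. It splits the shapes into two halves and computes a list from each half by Theorem 1. Single linkage, with the distance $\min_{g\in G}|b-gb'|$, divides the two lists into groups. Each shape then joins the group of the best fitting point in the list from the other half. The tuning is specified in Appendix B.

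**Theorem 2.** *For every $\alpha\in(0,1)$ and $A\ge1$ there is $c>0$ with the following property. In model (1), with $G$ trivial or $G=\mathrm{SO}(3)$, suppose that*
$$\max_p\sup_u|F_{\beta_p}(u)|\le A\sigma,\qquad \max(L,\,1/w,\,N)\le D^c.$$

*(a) If $N\mathcal I\ge(1+\alpha)\log D$, a polynomial time estimator achieves exact recovery with probability tending to one as $D\to\infty$. It is given $G,L,\sigma,A$ and $\alpha$, but not $k,w,\Delta$ or $\mathcal I$.*

*(b) If $N\mathcal I\le(1-\alpha)\log D$ and the orientations are independent and uniform on $G$, independently of the labels, then the probability of exact recovery tends to zero for every estimator. This holds even if the templates are known.*

*Both limits are uniform over the stated parameters.*

*Proof.* See Appendix B. ∎

For example, let $\mathcal I$ be fixed and let $K$ and $k$ grow as small powers of $D$. The classes are then recovered from about $(\log D)/\mathcal I$ points per shape, far inside the range of Proposition 1.

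## 3 Application

We now consider a general mixture of linear regressions observed in batches. Each independent unit belongs to class $p$ with probability $w_p\ge w$. It consists of $N$ independent copies of $(\mathbf x,y)$, with $y=\langle\mathbf x,\beta_p\rangle+\varepsilon$ and $|\beta_p|\le R$. The law of $(\mathbf x,\varepsilon)$ may be unknown and may depend on the class. We require

$$\mathrm E\,\mathbf x\mathbf x^{\mathrm T}=\mathrm{Id},\qquad \mathrm E\langle\mathbf x,v\rangle^4\le H|v|^4\ \text{ for all }v,\qquad \mathrm E(\varepsilon\mid\mathbf x)=0,\qquad \mathrm E(\varepsilon^2\mid\mathbf x)\le\sigma^2. \tag{6}$$

**Theorem 3.** *(a) Assume (6), and let the $\beta_p$ be at mutual distances at least $\Delta$. Let $Q$ be an integer with $Q\ge\max\{8,K,w^{-2},\log_2(20R/\Delta)\}$. There are an absolute constant $C$ and an algorithm, given $H,\sigma,\Delta$ and $Q$, with the following guarantee. From $Q^C$ units of size*
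$$N\ge C(H+\sigma^2/\Delta^2)\log Q,$$
*and in $Q^CN$ operations, it finds $k$ and estimates every $\beta_p$ within $\Delta/Q$, with probability at least $1-2/Q$. On this event, a further unit of size $C(H+\sigma^2/\Delta^2)\log(Q/\delta_0)$ can be labelled with error probability at most $\delta_0$, for any $\delta_0\in(0,1)$.*

*(b) Let $\mathbf x\sim\mathcal N(0,\mathrm{Id})$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent, and let $\Delta$ be the smallest distance between the $\beta_p$. For every $\alpha\in(0,1)$ and $A\ge1$ there is $c>0$ with the following property. Suppose that there are $D$ units, that $\Delta\le A\sigma$, and that $K$, $1/w$, $N$ and $\log(1+R/\sigma)$ are at most $D^c$. Put*
$$N^*=\frac{2\log D}{\log(1+\Delta^2/4\sigma^2)}.$$
*As $D\to\infty$, exact recovery is achieved in polynomial time with probability tending to one if $N\ge(1+\alpha)N^*$. Every estimator fails with probability tending to one if $N\le(1-\alpha)N^*$.*

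*Proof.* See Appendix B. ∎

Part (a) replaces the batch size $\sqrt k$ of [5] by a logarithm, and the quasi-polynomial cost of [7] at logarithmic size by a polynomial. The price is a much larger polynomial number of units than in [5, 6].

## 4 Conclusion

In the regime of Theorem 2, the number of points needed on a shape is determined by the closest two templates and by $\log D$. Not knowing the templates or their number costs nothing at first order, even under a polynomial time constraint. No shape has to be fitted or aligned on its own.

The result settles what is possible in polynomial time, but it is not a practical procedure. Our constants are not optimized: the exponent $C$ in Theorem 1 exceeds one thousand, and $c$ is correspondingly small. We do not determine the largest admissible $c$. The sharp constant also relies on known Gaussian noise and on independent sampling directions about a known centre.

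## A Proof of Theorem 1

Fix a round at scale $r\ge2\rho$. Suppose that the current list has at most $Q^3$ points and that every point of $\mathcal S$ is within $r$ of it. This holds in the first round by (A2). We show that, with probability at least $1-Q^{-2}$, the new list is within Hausdorff distance $r/2$ of $\mathcal S$. A union bound over the $Q$ rounds then gives the accuracy claim.

Call an anchor *good* if it is within $5r$ of the hidden vector of its unit.

**Lemma 1.** *Let $r\ge\rho$ and $\mathrm{dist}(\theta,\mathcal L)\le r$. Given $\theta$, the anchor computed from an odd number $T$ of blocks fails to be good with probability at most $2|\mathcal L|2^{-T}$.*

By the choice of $T$, all $n_0$ anchors are good with probability at least $1-Q^{-3}$.

For the analysis, replace a record by zero whenever one of its two anchors is not good, and train $P$ on these modified records. The modification changes nothing when all anchors are good. Put $\delta=(\theta-\theta')/(21r)$ if the two units are near and both anchors are good, and put $\delta=0$ otherwise. In the first case $|\theta-\theta'|\le5r+11r+5r$.

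Conditionally on the two hidden vectors and the two anchors, the vectors $W_1,\dots,W_{2t}$ of a modified record are independent. By (4), they satisfy

$$\mathrm EW_j=\delta,\qquad|\delta|\le1,\qquad\mathrm{Cov}(W_j)\preceq\eta^2\,\mathrm{Id}. \tag{7}$$

**Lemma 2.** *The map $P$ has at most $m$ rows, and they are orthonormal. Put $\ell(\delta)=|\delta|^{2t}-|P\delta^{\otimes t}|^2$. If $\delta$ comes from a modified record independent of the training samples, then*
$$\mathrm E\,\ell(\delta)\le Q^3\,16^t/\sqrt n.$$

**Lemma 3.** *For a modified record independent of the training samples,*
$$\Pr(|\delta|\le\eta,\ \Lambda>a/4)+\Pr(|\delta|>a,\ \Lambda\le a/4)\le2Q\,2^{-t}.$$

Apply Lemma 3 to the $Q^{11}$ pairs formed by a reference and a pool unit. Outside a further event of probability $2Q^{12}2^{-t}\le2Q^{-4}$, all these pairs satisfy

$$|\theta-\theta'|\le\eta\rho\ \Longrightarrow\ \text{linked}\ \Longrightarrow\ |\theta-\theta'|\le 21ar=r/8. \tag{8}$$

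For the first implication, note that such a pair is near and has $|\delta|\le\eta$.

By (A3) and the binomial Chernoff bound, every reference has at least $Q^7/2$ pool units with hidden vectors within $\eta\rho$ of its own, except with probability $Q^3e^{-Q^7/8}$. By (8), these units are linked to it.

Now condition on all hidden vectors and on all blocks except the last ones. The events considered so far are determined by this information. On them, the average computed for a reference with hidden vector $\theta$ has conditional mean within $r/8$ of $\theta$. Its centred part $\xi$ satisfies

$$\mathrm E|\xi|^2\le\frac{25\eta^2r^2K}{Q^7/2}\le\frac{50\eta^2r^2}{Q^6}. \tag{9}$$

Since $3200\eta^2\le1$, Markov's inequality gives $|\xi|\le r/8$ for all references, except with probability $Q^{-3}$. Each point of the new list is then within $r/4$ of the hidden vector of its reference.

It remains to cover $\mathcal S$. Choose a maximal subset of $\mathcal S$ whose mutual distances exceed $2\eta\rho$. The balls of radius $\eta\rho$ around its points are disjoint, so by (A3) there are at most $Q$ of them. Each contains the hidden vector of some reference, except with total probability $Qe^{-Q^2}$. Every point of $\mathcal S$ is then within $3\eta\rho+r/4\le r/2$ of the new list.

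The failure probabilities sum to at most $4Q^{-3}\le Q^{-2}$, as required.

Finally, $t$ and $T$ are $O(\log Q)$, so the $(T+2t+1)s$ observations needed from each unit are available. The numbers $m$, $n$ and $\binom{2t}{t}\le4^t$ are bounded by fixed powers of $Q$, and every matrix $\widehat M_j$ has order at most $mK$. This gives the bounds on units and operations. ∎

## B Proofs of Theorems 2 and 3

### Proof of Theorem 2(a)

Put

$$B=A\sigma,\qquad\gamma=\frac\alpha8,\qquad\zeta=\frac{\gamma^2}2e^{-8A^2/\gamma^2},\qquad\rho^2=\frac{\zeta\sigma^2\log D}N,\qquad Q=\lceil D^{10c}\rceil.$$

We choose $c$ small in terms of $\alpha$ and $A$, and then take $D$ large. Since $\zeta\le1/50$ and $\Delta\le2B$, inequality (3) and the hypothesis $N\mathcal I\ge\log D$ give

$$\Delta\ge20\rho,\qquad N\ge2A^{-2}\log D. \tag{10}$$

**Step 1. The conditions of Theorem 1.** After the random rotation, the shapes are independent and identically distributed units. Their hidden vectors are $\theta=g\beta_{d}$ with $g$ uniform on $G$, and their directions are still independent and uniform given $\theta$. Thus $\mathcal S=\bigcup_pG\beta_p$.

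Take $z^b=y\,\mathbf x(u)$ for every $b$. Its conditional mean is $\theta$, and
$$\mathrm E\{y^2\langle\mathbf x(u),v\rangle^2\mid\theta\}\le(B^2+\sigma^2)|v|^2.$$
Hence (A1) holds with $H=0$ and $\tau^2=(A^2+1)\sigma^2$.

We have $K\le4D^{2c}$, $|\theta|\le B$ and $B/\rho=O(D^{c/2})$, so (A2) holds.

For the trivial group, (A3) and (A4) follow from $w\ge1/Q$ and $k^2\le Q$. Let $G=\mathrm{SO}(3)$. A rotation through an angle $\psi$ has eigenvalues $e^{il\psi}$ with $|l|\le L$ on the coefficient space, so it moves a point of $\mathcal S$ by at most $LB\psi$. For $\psi\le1$, the rotations of angle at most $\psi$ have Haar measure $(\psi-\sin\psi)/\pi\ge\psi^3/22$. Each ball in (A3) therefore has measure at least
$$\frac w{22}\min\Big(1,\frac{\eta\rho}{LB}\Big)^3\ge\frac1Q,$$
because the left side is at least a constant multiple of $D^{-11c/2}$.

For (A4), fix classes $p,q$. As a function of $g$, each coordinate of $(g\beta_p-g'\beta_q)^{\otimes j}$ is a combination of matrix coefficients of irreducible representations of degree at most $jL$. The same is true in $g'$. These matrix coefficients span a space of dimension
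$$\sum_{l\le jL}(2l+1)^2\le(2jL+1)^3.$$
The span of the values of a vector valued function has the same dimension as the span of its coordinate functions. Summing over $p,q$ and using $j^6\le2^{11}2^j$, the dimension in (A4) is at most
$$k^2(2jL+1)^6\le2^{11}k^2(2L+1)^62^j\le2^jQ.$$

Lastly, $\log Q\le11c\log D$. By (10),
$$C(1+\tau^2/\rho^2)\log Q\le11Cc\Big(\frac{A^2}2+\frac{A^2+1}\zeta\Big)N\le N$$
for small $c$. Also $Q^C\le\lfloor D/2\rfloor$ for small $c$. Theorem 1 thus applies to both halves. With probability at least $1-2/Q$, both lists are within Hausdorff distance $\rho$ of $\mathcal S$.

**Step 2. The number of classes.** On this event, every list point is within $\rho$ of exactly one orbit $G\beta_p$, and every orbit occurs. Compute $\min_g|b-gb'|$ up to an additive error $\rho$ by minimizing over a grid in $G$. A grid with $O(1+(LB/\rho)^3)$ points suffices. The computed value is at most $3\rho$ for two points attached to the same orbit. By (10), it is at least $18\rho$ otherwise. Single linkage cut at $5\rho$ therefore yields exactly $k$ groups, one for each class.

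**Step 3. The labels.** Let $\bar F_b$ be $F_b$ truncated to $[-B,B]$. Assign a shape to the group of a point $b$, in the list from the other half, that minimizes
$$\mathrm{RSS}(b)=\sum_j\{y_j-\bar F_b(u_j)\}^2.$$
Condition on that list, assumed accurate, and on the hidden vector $\theta$ of the shape. Choose a list point $b^*$ within $\rho$ of $\theta$. Let $b$ be a list point within $\rho$ of some $\theta'$ in another orbit. Put
$$h=F_\theta-\bar F_{b^*},\qquad h'=F_{\theta'}-\bar F_b,\qquad\varphi=F_\theta-F_{\theta'}.$$
Truncation cannot increase the distance to a function bounded by $B$. Hence $\mathrm Eh^2$ and $\mathrm Eh'^2$ are at most $\rho^2$, and $|h|,|h'|\le2B$.

The residuals at $b^*$ and $b$ are $\varepsilon+h$ and $\varepsilon+\varphi+h'$. Markov's inequality and integration over $\varepsilon$ give

$$\Pr\{\mathrm{RSS}(b)\le\mathrm{RSS}(b^*)\}\le\Big[\mathrm E\exp\frac{(\varepsilon+h)^2-(\varepsilon+\varphi+h')^2}{4\sigma^2}\Big]^N=\Big[\mathrm E\exp\frac{4h^2-(\varphi+h+h')^2}{8\sigma^2}\Big]^N.$$

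Since $(\varphi+h+h')^2\ge(1-\gamma)\varphi^2-(h+h')^2/\gamma$, the last exponent is at most
$$-(1-\gamma)\frac{\varphi^2}{8\sigma^2}+\gamma Y,\qquad\text{where }Y=\frac{h^2+h'^2}{\gamma^2\sigma^2}.$$
By (2) and rotation invariance, $\mathrm Ee^{-\varphi^2/8\sigma^2}\le e^{-\mathcal I}$. Hölder's inequality now yields

$$\Pr\{\mathrm{RSS}(b)\le\mathrm{RSS}(b^*)\}\le e^{-(1-\gamma)N\mathcal I}\,(\mathrm Ee^Y)^{\gamma N}. \tag{11}$$

We have $0\le Y\le8A^2/\gamma^2$ and $\mathrm EY\le2\rho^2/(\gamma^2\sigma^2)$. Thus $\mathrm Ee^Y\le\exp(e^{8A^2/\gamma^2}\mathrm EY)$, and the choice of $\zeta$ gives

$$(\mathrm Ee^Y)^{\gamma N}\le D^\gamma. \tag{12}$$

Because $(1-\gamma)(1+\alpha)-\gamma\ge1+5\alpha/8$, the right side of (11) is at most $D^{-1-5\alpha/8}$. Take $c\le\alpha/250$, so that $Q^3\le D^{\alpha/8}$. A union bound over shapes and list points bounds the probability of any wrong label by $D^{-\alpha/2}$. The total error probability is at most $2/Q+D^{-\alpha/2}$, and all steps take time polynomial in $D$. ∎

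### Proof of Theorem 2(b)

Let $p,q$ and $g^*$ attain $\mathcal I$. Write $f_\theta$ for the density of the data of one shape with hidden vector $\theta$. The densities of classes $p$ and $q$ are $\int f_{g\beta_p}\,dg$ and $\int f_{gg^*\beta_q}\,dg$. By concavity of the minimum and rotation invariance, the integral of their minimum is at least
$$\int\min(f_{\beta_p},f_{g^*\beta_q})=2\,\mathrm E\,\bar\Phi(\sqrt{2S}),\qquad S=\sum_{j=1}^N\frac{\{F_{\beta_p}(u_j)-F_{g^*\beta_q}(u_j)\}^2}{8\sigma^2}.$$
Here $\bar\Phi$ is the standard Gaussian upper tail.

There is $c_\alpha>0$ such that $\bar\Phi(\sqrt{2x})\ge c_\alpha e^{-(1+\alpha/4)x}$ for all $x\ge0$. Also $\mathrm Ee^{-S}=e^{-N\mathcal I}$. By Jensen's inequality, the Bayes error $e_0$ for the label of one shape satisfies
$$e_0\ge2wc_\alpha e^{-(1+\alpha/4)N\mathcal I}\ge2c_\alpha D^{-1+\alpha/2},$$
provided $c\le\alpha/4$.

With known templates, the labels are independent under the posterior. A partition corresponds to at most $k!$ label vectors. The success probability of any estimator is therefore at most
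$$k!\,(1-e_0)^D\le\exp\big(D^{\alpha/4}\log D-2c_\alpha D^{\alpha/2}\big),$$
which tends to zero. ∎

### Proof of Theorem 3

(a) Take $z^b=b+(y-\langle\mathbf x,b\rangle)\mathbf x$. Its conditional mean is $\theta$. By (6) and the Cauchy–Schwarz inequality,
$$\mathrm E\{\langle z^b-b,v\rangle^2\mid\theta\}\le(H|\theta-b|^2+\sigma^2)|v|^2.$$
Thus (A1) holds with $\tau=\sigma$, and necessarily $H\ge1$. Take $\rho=\Delta/20$. Conditions (A2)–(A4) follow from the choice of $Q$, since there are at most $k^2\le w^{-2}$ differences. Apply Theorem 1, and cut single linkage at $5\rho$ to find the $k$ groups.

In the last round $r=\Delta/10$, so (8) shows that only units of the same class are linked. The error of each list point is then its centred part $\xi$. By (9), all these errors are at most $r/Q$, except with probability $1/Q$.

To label a further unit, compute its anchor from $O(\log(Q/\delta_0))$ blocks, and apply Lemma 1 with $r=\rho$. A good anchor is within $5\rho$ of the true coefficient vector, so it lies in the correct group.

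(b) The exponent (2), with $F_\beta=\langle\mathbf x,\beta\rangle$ and trivial $G$, equals $\mathcal I=\frac12\log(1+\Delta^2/4\sigma^2)$. Hence $N^*=(\log D)/\mathcal I$, and the proof of Theorem 2(b) applies unchanged.

For the upper bound, use the values of $\gamma,\zeta,\rho,Q$ from the proof of Theorem 2(a), and the statistic $z^b$ from part (a), with $H=3$ and $\tau=\sigma$. Inequalities (3) and (10) still hold. Conditions (A2)–(A4) hold for large $D$, and the requirement on $N$ follows as in Step 1 for small $c$. Step 2 is unchanged.

In Step 3, omit the truncation. Then $h$ and $h'$ are centred Gaussian variables with variances at most $\rho^2$, and (11) remains valid. Moreover,
$$\rho^2\le\zeta\sigma^2\mathcal I\le\zeta A^2\sigma^2/8\le\gamma^2\sigma^2/8.$$
By the Cauchy–Schwarz inequality,
$$\mathrm Ee^Y\le\Big(1-\frac{4\rho^2}{\gamma^2\sigma^2}\Big)^{-1/2}\le\exp\Big(\frac{4\rho^2}{\gamma^2\sigma^2}\Big).$$
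Since $4\zeta\le\gamma^2$, this gives (12), and the same union bound finishes the proof. ∎

## C Supplementary Material

We repeatedly use the following fact. If $W_1,\dots,W_j$ are independent and $\mathrm EW_iW_i^{\mathrm T}\preceq\lambda\,\mathrm{Id}$ for each $i$, then

$$\mathrm E\,(W_1\otimes\dots\otimes W_j)(W_1\otimes\dots\otimes W_j)^{\mathrm T}=\bigotimes_i\mathrm EW_iW_i^{\mathrm T}\preceq\lambda^j\,\mathrm{Id}. \tag{13}$$

Under (7), this applies conditionally with $\lambda=|\delta|^2+\eta^2\le2$.

*Proof of Lemma 1.* The claim is immediate if $|\mathcal L|=1$. Otherwise fix distinct $b,b'$. By (4) and Chebyshev's inequality, $\langle Z^b-\theta,e_{bb'}\rangle$ exceeds $\frac14\max(|\theta-b|,r)$ in absolute value with probability at most $16\eta^2\le1/16$. Hence

$$|M(b,b')-\langle\theta-b,e_{bb'}\rangle|\le\tfrac14\max(|\theta-b|,r) \tag{14}$$

except with probability $2^T16^{-T/2}=2^{-T}$.

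Fix $b^*\in\mathcal L$ within $r$ of $\theta$. Outside an event of probability $2|\mathcal L|2^{-T}$, inequality (14) holds for all pairs $(b^*,b)$ and $(b,b^*)$. Then $\max_{b}|M(b^*,b)|\le5r/4$. If $|\theta-b|>5r$, then
$$\langle\theta-b,e_{bb^*}\rangle\ge|b^*-b|-r\ge|\theta-b|-2r.$$
It follows that $M(b,b^*)\ge\frac34|\theta-b|-2r>\frac74r$, so $b$ is not selected. ∎

*Proof of Lemma 2.* By induction, each $P_j$ has at most $m$ rows and they are orthonormal. Condition on $P_{j-1}$, which is independent of the $j$th sample.

Given the hidden vectors and anchors of a record, $V$ and $V'$ are independent and have the common mean $v=(P_{j-1}\otimes\mathrm{Id})\delta^{\otimes j}$. Thus $\widehat M_j$ is unbiased for $M_j=\mathrm E\,vv^{\mathrm T}$. By (A4), this matrix has rank at most $m$.

The vectors $V,V'$ have at most $mK$ coordinates. By (13), their conditional second moments $\mathrm E|V|^2$ and $\mathrm E|V'|^2$ are at most $mK2^t$. Therefore
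$$\mathrm E\|\widehat M_j-M_j\|_{\mathrm{op}}\le\big(\mathrm E\|\widehat M_j-M_j\|_{\mathrm F}^2\big)^{1/2}\le mK2^t/\sqrt n.$$

Put $\Pi=U_j^{\mathrm T}U_j$. Let $\Pi^*$ be an orthogonal projection of the same rank whose range contains that of $M_j$. The choice of $U_j$ gives $\mathrm{tr}(\Pi\widehat M_j)\ge\mathrm{tr}(\Pi^*\widehat M_j)$. Hence
$$\mathrm{tr}\{(\mathrm{Id}-\Pi)M_j\}=\mathrm{tr}\{(\Pi^*-\Pi)M_j\}\le\mathrm{tr}\{(\Pi^*-\Pi)(M_j-\widehat M_j)\}\le2m\|\widehat M_j-M_j\|_{\mathrm{op}}.$$
The left side is the mean of $|(\mathrm{Id}-\Pi)v|^2$ over an independent record.

Write $\ell_j=|\delta|^{2j}-|P_j\delta^{\otimes j}|^2\ge0$. Then $\ell_0=0$ and
$$\ell_j=|\delta|^2\ell_{j-1}+|(\mathrm{Id}-\Pi)v|^2\le\ell_{j-1}+|(\mathrm{Id}-\Pi)v|^2.$$
Summing over $j$ gives $\mathrm E\ell_t\le2tm^2K2^t/\sqrt n$. The claim follows from $m=2^tQ$, $K\le Q$ and $2t\le2^t$. ∎

*Proof of Lemma 3.* Condition on $P$ and on the hidden vectors and anchors of the record. Note that $\eta^2\le a^2/512$.

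Suppose first that $|\delta|\le\eta$. By (13), $\mathrm E|PW_J|^2\le m(2\eta^2)^t$ for each $J$ of size $t$. There are at most $4^t$ such sets, so
$$\Pr(\Lambda>a/4)\le4^tm(2\eta^2)^t(4/a)^{2t}=Q(256\eta^2/a^2)^t\le Q2^{-t}.$$

Suppose next that $|\delta|>a$, and put $e=\delta/|\delta|$. By Chebyshev's inequality, each event $\langle W_j,e\rangle<a/2$ has probability at most $4\eta^2/a^2\le1/128$. These events are independent. More than $t$ of them occur with probability at most $4^t128^{-t}\le2^{-t}$. Outside this event, some $J$ of size $t$ satisfies
$$\langle W_J,e^{\otimes t}\rangle=\prod_{j\in J}\langle W_j,e\rangle\ge(a/2)^t.$$

Let $e_\perp=(\mathrm{Id}-P^{\mathrm T}P)e^{\otimes t}$, so that $|e_\perp|^2\le a^{-2t}\ell(\delta)$. By (13) and a union bound,
$$\Pr\Big\{\max_{|J|=t}|\langle W_J,e_\perp\rangle|>(a/4)^t\Big\}\le4^t\,2^t\,|e_\perp|^2(4/a)^{2t}\le(128a^{-4})^t\ell(\delta).$$
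Outside both exceptional events, the set $J$ found above has
$$|PW_J|\ge\langle PW_J,Pe^{\otimes t}\rangle=\langle W_J,e^{\otimes t}\rangle-\langle W_J,e_\perp\rangle\ge(a/2)^t-(a/4)^t>(a/4)^t.$$
Hence $\Lambda>a/4$.

Finally, remove the conditioning. Lemma 2 and the choice of $n$ give $(128a^{-4})^t\,\mathrm E\ell(\delta)\le2^{-t}$. The two probabilities in the lemma therefore sum to at most $(Q+2)2^{-t}\le2Q\,2^{-t}$. ∎
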